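# Stabilization Capacity of a Remote Controller Shared by Scalar Modes with Multiplicative Noises and Unreliable Uplink Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many subsystems one remote controller can stabilize in mean square in a networked control system (NCS) with multiplicative noises, local controllers and lossy uplinks. Each local controller is assumed able to stabilize its subsystem except for one scalar mode. That mode has state-dependent noise, is mean-square unstable, and has a nonzero pole off the unit circle. We assign it an explicit *load*. When the remote input enters these modes without noise, three results are obtained for arbitrary nonlinear strategies. For one remote input, stabilizability is equivalent to a Kraft inequality with side information. For $m$ inputs and a common pole inside the unit circle, it is equivalent to the rank inequalities of a matroid. Finally, let the input directions be free, the poles be chosen from a compact set, and the common load $\ell$ tend to zero. For a set inside the unit circle, the largest stabilizable number of subsystems is asymptotic to $me^{C}/\ell$, where $C$ is a Shannon capacity. For a set outside it whose reflection has hyperbolic capacity $\beta>0$, the number is asymptotic to $m\log(1/\ell)/(2\log(1/\beta))$. For one remote input, noisy or not, we also show that the uplink success probabilities that permit stabilization form a convex set.

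**Index Terms.** Multiplicative noise, local and remote controls, mean-square stabilization, conditional entropy, capacity.

## I. Introduction

In many NCSs a base station broadcasts one control signal to several plants, each of which has its own controller and reports over an unreliable uplink. For additive noises, the finite-horizon linear quadratic (LQ) problem was solved by Asghari, Ouyang and Nayyar [2]; see also [3]. Qi, Xie and Zhang [1] studied the finite-horizon problem with an independent multiplicative noise in each subsystem.

In this paper, we ask how large the number $L$ of subsystems in the model of [1] can be. The question does not arise for additive noises. There, given stabilizability and detectability, the average cost is finite exactly when each uplink meets its own threshold [4], so one scalar input can serve any number of distinct modes. With multiplicative noises, an input that corrects one subsystem displaces the others, and their displacements generate new noise. The subsystems therefore compete for the remote input.

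Stabilization under multiplicative noise is a classical subject [5], and a given feedback can be tested by a spectral radius condition [6]. Explicit limits are known when the uncertainty lies in the channels of a feedback loop [7]–[9]. They describe the channel quality that a given plant needs. Limits on controlling many modes with few inputs are known in deterministic settings: [10] treats stabilization of infinite ensembles, and [11] bounds control energy by the logarithmic capacity of the spectrum. We know of no explicit criterion for heterogeneous noisy subsystems sharing an input, even with perfect uplinks.

There are two difficulties. 1) A converse must cover nonlinear strategies, including signaling through the transmitted states. 2) A Riccati test couples all $L$ subsystems and does not show how stabilizability depends on $L$.

We treat subsystems with one scalar mode beyond the reach of the local controller (Assumptions 2 and 3). In the first three contributions, the remote input enters these modes without noise.

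1. For one remote input, we give an exact entropy criterion (Theorem 2).
2. For several inputs and a common pole inside the unit circle, we give an exact rank criterion (Theorem 3).
3. For any number of inputs, with free input directions and poles chosen from a compact set on one side of the unit circle, we find the small-load asymptotics of the largest $L$, including the constants (Theorem 4).
4. For one remote input, noisy or not, we prove that the admissible uplink probabilities form a convex set (Corollary 1).

Several tools come from elsewhere. Lemma 1 combines the estimator of [2], [3] with the small gain argument of [6]. Lemma 2 rests on Szegő's extremal theorem [12], and related error formulas occur in Wiener filtering [13]. Theorem 3 uses Edmonds' polytope [14] and Barthe's scaling argument [15]. Conditions of the same form govern static multiuser communication [16], [17]. The dimension count in the Appendix adapts the low-rank argument of [11].

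Section II gives general stabilizability conditions, and Section III contains the main results. Sections IV and V present special cases and examples, and Section VI concludes. Theorem 4 is proved in the Appendix.

*Notation.* The scalar field $\mathbb K$ is $\mathbb R$ or $\mathbb C$; a complex system is a real system of twice the dimension. $M^*$ is the conjugate transpose, $e_i$ is the $i$-th unit vector, and logarithms are natural. $\int$ denotes integration over $|\lambda|=1$ against normalized arc length. For $|c|,|c'|<1$, put

$$\varphi_c(\lambda)=\frac{1-|c|^2}{|\lambda-c|^2},\qquad \rho(c,c')=\left|\frac{c-c'}{1-\bar c\,c'}\right|.$$

We use the following standard facts on the Hardy space $H^2$ of the unit disc [12]. For $f\in H^2$,

$$\int\varphi_cf=f(c),\qquad \int\varphi_c\log|f|\ge\log|f(c)|,\qquad |f(c)|^2\le\frac{\|f\|^2}{1-|c|^2}.\tag{1}$$

Every positive continuous function on the circle is the modulus of an outer function, for which the middle relation is an equality. The Blaschke product with zeros $\alpha_1,\dots,\alpha_n$ has modulus $\prod_j\rho(c,\alpha_j)$ at $c$ and modulus one on the circle. It divides in $H^2$ every $f$ that has these zeros.

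## II. Existence of a Stabilizing Control Strategy

### A. Problem Formulation

As in [1], subsystem $i=1,\dots,L$ obeys

$$x^i_{k+1}=(A^i+w^i_k\bar A^i)x^i_k+(B^i+w^i_k\bar B^i)u^i_k+(B^{i0}+w^i_k\bar B^{i0})u^0_k+v^i_k,\tag{2}$$

with local input $u^i_k$ and remote input $u^0_k\in\mathbb K^m$. The $w^i_k$ are real standard Gaussian variables. The $v^i_k$ are centered Gaussian vectors with a positive definite covariance that does not depend on $k$, and the $x^i_0$ are Gaussian. Uplink $i$ delivers $x^i_k$ when the Bernoulli variable $\gamma^i_k$ equals one, which has probability $p_i>0$. We write $q_i=1-p_i$. All these primitive random variables are independent.

**Assumption 1.** The controls are square integrable. The input $u^0_k$ is measurable with respect to $\mathcal F^0_k=\sigma\{\gamma^j_t,\gamma^j_tx^j_t:t\le k,\ j\le L\}$, and $u^i_k$ is measurable with respect to $\mathcal F^0_k\vee\sigma\{x^i_t:t\le k\}$.

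The network is *stabilizable* if some such strategy keeps the second moments of all states and inputs bounded in $k$.

**Assumption 2.** Each state splits as $x^i=\mathrm{vec}(y^i,z^i)$, where $z^i$ is a scalar obeying

$$z^i_{k+1}=a_iz^i_k+b_iu^0_k+w^i_k(\sigma_iz^i_k+\bar b_iu^0_k)+\nu^i_k,\qquad \sigma_i>0.\tag{3}$$

Here $b_i$ and $\bar b_i$ are two unrelated row vectors, and $\nu^i_k$ is the last entry of $v^i_k$. The block $y^i$ may be absent. If present, it can be made exponentially mean-square stable by a linear feedback from $y^i$ to $u^i$ when $z^i,u^0,v^i$ are set to zero.

We call $a_i$ the *pole* of subsystem $i$ and put $r_i=|a_i|^2+\sigma_i^2$.

**Assumption 3.** For every $i$, we have $b_i\ne0$, $|a_i|\notin\{0,1\}$ and $q_ir_i<1<r_i$.

The inequality $r_i>1$ says that the mode is unstable without the remote input. Lemma 1 will show that $q_ir_i<1$ is necessary for stabilizability.

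**Problem 1.** Determine when the network is stabilizable, and how large $L$ can be.

Let $\mathcal U=\{i:|a_i|>1\}$. Define a point $c_i$ of the unit disc and the *load* $\ell_i>0$ by

$$g_i=\frac{(r_i-1)(1-q_i|a_i|^2)}{p_i\sigma_i^2},\qquad 
(c_i,\ell_i)=\begin{cases}(a_i^*,\ g_i/|a_i|^2),& i\notin\mathcal U,\\ (1/a_i,\ |a_i|^2/g_i),& i\in\mathcal U.\end{cases}\tag{4}$$

The load depends only on subsystem $i$ and its own uplink. We abbreviate $\varphi_i=\varphi_{c_i}$.

### B. Necessary and Sufficient Stabilizability Conditions

Let $A=\mathrm{diag}(a_i)$, and let $B$ have rows $b_i$. For $d\in(0,\infty)^L$, put

$$V_i(d)=\inf\sum_{k\ge0}\sum_jd_j|\sigma_jZ^j_k+\bar b_ju_k|^2,\tag{5}$$

where the infimum is over square-summable deterministic sequences $(Z_k,u_k)$ with $Z_{k+1}=AZ_k+Bu_k$ and $Z_0=e_i$. The infimum of the empty set is $+\infty$.

**Lemma 1.** Under Assumptions 1 and 2, the network is stabilizable if and only if some $d\in(0,\infty)^L$ satisfies

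$$p_iV_i(d)<(1-q_ir_i)d_i,\qquad i=1,\dots,L.\tag{6}$$

*Proof.* Fix a strategy, and let $\mathcal W^i_k=\sigma\{x^i_0,w^i_t,v^i_t:t<k\}$. Let $\mathcal G_k$ be the information of an observer who sees all $\gamma^j_t$ for $t\le k$ and learns all of $\mathcal W^j_t$ whenever $\gamma^j_t=1$.

By induction, $\mathcal F^0_k\subset\mathcal G_k$, and $x^i_k,u^i_k$ are measurable with respect to $\mathcal G_k\vee\mathcal W^i_k$. Given the link history, $\mathcal G_k$ reveals a fixed initial segment of the primitive variables of each subsystem. Hence $\mathcal W^1_{k+1},\dots,\mathcal W^L_{k+1}$ and the variables $\gamma^j_{k+1}$ are conditionally independent given $\mathcal G_k$.

Put $\hat z^i_k=E[z^i_k|\mathcal G_k]$ and $\tilde z^i_k=z^i_k-\hat z^i_k$. The variables

$$\eta^i_k=a_i\tilde z^i_k+w^i_k(\sigma_iz^i_k+\bar b_iu^0_k)+\nu^i_k$$

are centered and independent across $i$ given $\mathcal G_k$, and

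$$\hat z^i_{k+1}=a_i\hat z^i_k+b_iu^0_k+\gamma^i_{k+1}\eta^i_k,\qquad \tilde z^i_{k+1}=(1-\gamma^i_{k+1})\eta^i_k.$$

Thus $\hat z^i_{k+1}$ is either the received value or the prediction, so $\hat Z_k=\mathrm{vec}(\hat z^1_k,\dots,\hat z^L_k)$ is $\mathcal F^0_k$-measurable. With $s^i_k=E|\eta^i_k|^2$, we obtain

$$\begin{aligned}
s^i_k&=r_iE|\tilde z^i_k|^2+E|\sigma_i\hat z^i_k+\bar b_iu^0_k|^2+E|\nu^i_0|^2,\\
E|\tilde z^i_{k+1}|^2&=q_is^i_k,\\
E\hat Z_{k+1}\hat Z_{k+1}^*&=E(A\hat Z_k+Bu^0_k)(A\hat Z_k+Bu^0_k)^*+\mathrm{diag}(p_is^i_k).
\end{aligned}\tag{7}$$

*Necessity.* For a stabilizing strategy, the time averages of $s^i_k$ and of the second-moment matrix of $(\hat Z_k,u^0_k)$ converge along a subsequence. Denote the first limits by $s_i$, and let $(Z,u)$ be a random vector with the limiting second moments. By (7),

$$(1-q_ir_i)s_i>E|\sigma_iZ^i+\bar b_iu|^2.$$

Hence $q_ir_i<1$ and $N_i:=p_is_i>0$. Put $\kappa_i=p_i/(1-q_ir_i)$, $N=\mathrm{diag}(N_i)$ and $M=EZZ^*$, so that $M\ge N$.

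Write $u=FZ+u'$ with $Eu'Z^*=0$, and let $A_F=A+BF$. Then (7) gives $M\ge A_FMA_F^*+N$. Consequently $A_F$ is Schur stable and $M\ge\sum_kA_F^kN(A_F^*)^k$. Set $D_j=\sigma_je_j^*+\bar b_jF$ and $G_{ji}=\sum_k|D_jA_F^ke_i|^2$. Then

$$N_j>\kappa_jD_jMD_j^*\ge\kappa_j\sum_iG_{ji}N_i.$$

The nonnegative matrix $(\kappa_jG_{ji})$ therefore has spectral radius below one. So there is a positive vector $h$ with $\sum_jh_j\kappa_jG_{ji}<h_i$ for all $i$. For $d_j=\kappa_jh_j$, the feedback $F$ gives $V_i(d)\le\sum_jd_jG_{ji}<d_i/\kappa_i$, which is (6).

*Sufficiency.* Since every $V_i(d)$ is finite, $(A,B)$ is stabilizable. Add $\varepsilon(|Z_k|^2+|u_k|^2)$ to the stage cost in (5). The resulting standard LQ problem has a value matrix $P>0$ and a stabilizing optimal gain $F$, with

$$P\ge A_F^*PA_F+\sum_jd_jD_j^*D_j+\varepsilon I.$$

For small $\varepsilon$, (6) gives $d_i':=p_iP_{ii}+q_ir_id_i<d_i$. Apply $u^0_k=F\hat Z_k$, and let

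$$W_k=E\hat Z_k^*P\hat Z_k+\sum_ir_id_iE|\tilde z^i_k|^2.$$

By (7),

$$\begin{aligned}W_{k+1}&=E\hat Z_k^*A_F^*PA_F\hat Z_k+\sum_id_i's^i_k\\
&\le W_k-\varepsilon E|\hat Z_k|^2-\sum_ir_i(d_i-d_i')E|\tilde z^i_k|^2+\text{const}.\end{aligned}$$

Thus $W_k$ is bounded, and so are the second moments of $z^i_k$ and $u^0_k$. Under its local feedback, $y^i$ is an exponentially mean-square stable system driven by terms bounded in mean square. Its second moment is therefore bounded too. ∎

Next we move to the frequency domain. Define

$$n_j(\lambda)=\lambda b_j+(1-a_j\lambda)\bar b_j/\sigma_j,\qquad \mathcal N_\pi(u)=\sum_j\pi_j\int\varphi_j|n_ju|^2.$$

Let $\mathcal S_i$ be the space of $u\in H^2(\mathbb C^m)$ such that $(n_ju)(c_j)=0$ for all $j\in\mathcal U\setminus\{i\}$.

**Theorem 1.** Under Assumptions 1–3, the network is stabilizable if and only if there exist $\pi\in(0,\infty)^L$ and $u_i\in\mathcal S_i$ with

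$$\pi_i|(n_iu_i)(c_i)|^2>|c_i|^2\ell_i\,\mathcal N_\pi(u_i),\qquad i=1,\dots,L.\tag{8}$$

*Proof.* Complex sequences may be allowed in (5) even for real data, because taking real parts does not increase the cost. With $u(\lambda)=\sum_ku_k\lambda^k$, the generating functions are

$$Z^j=\frac{\delta_{ij}+\lambda b_ju}{1-a_j\lambda},\qquad \sigma_jZ^j+\bar b_ju=\sigma_j\frac{\delta_{ij}+n_ju}{1-a_j\lambda}.$$

For $j\in\mathcal U$ we have $n_j(c_j)=c_jb_j$. Hence the trajectory is square summable exactly when $u\in\mathcal S_i$ and, if $i\in\mathcal U$, also $(n_iu)(c_i)=-1$.

On the circle, $|1-a_j\lambda|^{-2}=\varphi_j/\big|1-|a_j|^2\big|$. Put $\pi_j=d_j\sigma_j^2/\big|1-|a_j|^2\big|$. By Parseval's identity and (1), the cost in (5) equals

$$\pi_i+2\pi_i\,\mathrm{Re}\,(n_iu)(c_i)+\mathcal N_\pi(u).\tag{9}$$

Expanding (4) gives $g_i-1=(|a_i|^2-1)(1-q_ir_i)/(p_i\sigma_i^2)$. So (6) reads $V_i(d)<\pi_i|g_i-1|$.

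An input with $(n_iu)(c_i)=0$ is inadmissible if $i\in\mathcal U$, and otherwise costs at least $\pi_i>\pi_i|g_i-1|$. For any other $u\in\mathcal S_i$, let $\theta=\pi_i|(n_iu)(c_i)|^2/\mathcal N_\pi(u)$.

- If $i\notin\mathcal U$, the minimum of (9) over scalar multiples of $u$ is $\pi_i(1-\theta)$. The condition becomes $\theta>g_i$.
- If $i\in\mathcal U$, the only admissible multiple costs $\pi_i(1/\theta-1)$. The condition becomes $\theta>1/g_i$.

In both cases the threshold is $|c_i|^2\ell_i$. ∎

## III. Stabilization by Sharing the Remote Input

We now eliminate the unknowns in Theorem 1. The separation of $c_i$ from the reflected unstable poles is measured by

$$\Delta_i=\prod_{j\in\mathcal U\setminus\{i\}}\rho(c_i,c_j)^2,$$

where an empty product is one.

**Lemma 2.** Let Assumptions 1–3 hold and $m=1$. The network is stabilizable if and only if all $\Delta_i>0$ and some $\pi\in(0,\infty)^L$ satisfies

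$$\Delta_i|n_i(c_i)|^2\exp\int\varphi_i\log\frac{\pi_i\varphi_i}{\sum_j\pi_j\varphi_j|n_j|^2}>|c_i|^2\ell_i,\qquad i=1,\dots,L.\tag{10}$$

*Proof.* Since $c_jb_j\ne0$, the space $\mathcal S_i$ consists of the functions vanishing at the points $c_j$, $j\in\mathcal U\setminus\{i\}$. If some $\Delta_i=0$, these functions vanish at $c_i$ and (8) fails. Otherwise the points are distinct, and $\mathcal S_i=\mathcal B_iH^2$ for a Blaschke product with $|\mathcal B_i(c_i)|^2=\Delta_i$.

Let $\mu=\sum_j\pi_j\varphi_j|n_j|^2$. It is a nonzero rational function on the circle, so $\log\mu$ is integrable. For $u=\mathcal B_if$, Jensen's inequality and (1) give

$$\mathcal N_\pi(u)=\int\varphi_i\frac{|f|^2\mu}{\varphi_i}\ge|f(c_i)|^2\exp\int\varphi_i\log\frac{\mu}{\varphi_i}.$$

Conversely, take the outer function with $|f|^2=\varphi_i/(\mu+\varepsilon)$. Then $\mathcal N_\pi(u)\le1$ and $|f(c_i)|^2=\exp\int\varphi_i\log(\varphi_i/(\mu+\varepsilon))$. Letting $\varepsilon\downarrow0$ shows that the left side of (10) is the supremum of $\pi_i|(n_iu)(c_i)|^2/\mathcal N_\pi(u)$ over nonzero $u\in\mathcal S_i$. Theorem 1 completes the proof. ∎

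Consider now an auxiliary communication channel. Its input is an index $i$, drawn from a probability vector $\pi$, and its output is a point of the circle with density $\varphi_i$. The output density and the posterior probabilities are

$$\mu_\pi=\sum_j\pi_j\varphi_j,\qquad t^\pi_i=\pi_i\varphi_i/\mu_\pi.$$

The conditional entropy of the input and the mutual information are

$$H_\pi=-\sum_i\pi_i\int\varphi_i\log t_i^\pi,\qquad \mathcal I_\pi=\sum_i\pi_i\int\varphi_i\log\frac{\varphi_i}{\mu_\pi}=-\sum_i\pi_i\log\pi_i-H_\pi.$$

Terms with $\pi_i=0$ are omitted. From $\log x\le x-1$ we get Gibbs' inequality: for measurable $t_i>0$ with $\sum_it_i\le1$,

$$H_\pi\le-\sum_i\pi_i\int\varphi_i\log t_i.\tag{11}$$

**Theorem 2.** Let Assumptions 1–3 hold, $m=1$, and $\bar b_i=0$ for all $i$. The following are equivalent.

(a) The network is stabilizable.

(b) All $\Delta_i>0$, and every probability vector $\pi$ satisfies

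$$H_\pi<\sum_i\pi_i\log\frac{\Delta_i}{\ell_i}.\tag{12}$$

(c) All $\Delta_i>0$, and there are measurable functions $t_i>0$ on the circle with

$$\sum_it_i\le1,\qquad \int\varphi_i\log t_i>\log\frac{\ell_i}{\Delta_i}\quad\text{for all }i.\tag{13}$$

*Proof.* Here $n_j=\lambda b_j$. Absorb $|b_j|^2$ into $\pi_j$ and normalize. Then (10) says exactly that the posteriors $t^\pi_i$ of some strictly positive probability vector satisfy (13). Thus (a) implies (c). By (11), (c) implies (b).

Assume (b), and let $\pi$ maximize $\Phi(\pi)=H_\pi+\sum_i\pi_i\log(\ell_i/\Delta_i)$ on the simplex. We have

$$H_\pi=-\sum_i\pi_i\log\pi_i-\sum_i\pi_i\int\varphi_i\log\varphi_i+\int\mu_\pi\log\mu_\pi.$$

The kernels are bounded above and away from zero, so the last two terms are continuously differentiable on the closed simplex. The first term has infinite inward slope at the boundary. Hence the maximizer is strictly positive, and the partial derivatives

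$$\partial_i\Phi=\log\frac{\ell_i}{\Delta_i}-\int\varphi_i\log t^\pi_i$$

are all equal there. Their average with weights $\pi_i$ is $\Phi(\pi)$, which is negative by (b). So each derivative is negative, the posteriors satisfy (13), and (a) follows. ∎

**Remark 1.** Condition (12) is a Kraft inequality with side information, in which $\log(\Delta_i/\ell_i)$ is the length of word $i$. For a common pole inside the unit circle it reduces to $\sum_i\ell_i<1$. Condition (13) divides each frequency among the subsystems, and each subsystem needs a large enough geometric mean of its share.

**Remark 2.** The proof also gives a controller. Take the maximizer $\pi$, solve the LQ problem for $(A,B)$ with state weights $\pi_i\big|1-|a_i|^2\big|/|b_i|^2$ and the small regularization of Lemma 1, and apply the gain to $\hat Z_k$.

For several inputs, a division of the frequencies remains necessary. Let $\mathrm{rk}(S)$ be the rank of the rows $b_i$, $i\in S$.

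**Lemma 3.** Let Assumptions 1–3 hold and $\bar b_i=0$ for all $i$. If the network is stabilizable, there are continuous functions $t_i>0$ on the circle such that

$$\sum_{i\in S}t_i\le\mathrm{rk}(S)\quad\text{for all }S,\qquad \int\varphi_i\log t_i>\log\ell_i\quad\text{for all }i.$$

*Proof.* Take $\pi$ and $u_i$ from Theorem 1. Let $\Pi(\lambda)$ be the orthogonal projection onto the column space of $\mathrm{diag}(\pi_j\varphi_j(\lambda))^{1/2}B$, and put $t_i=\Pi_{ii}$. These functions are continuous, and they are positive because $b_i\ne0$. The principal submatrix of $\Pi$ indexed by $S$ has norm at most one and rank at most $\mathrm{rk}(S)$. This gives the first claim.

Every $\xi$ in the range of $\Pi$ satisfies $|\xi_i|^2\le t_i|\xi|^2$. Together with Jensen's inequality and (1), this yields

$$\mathcal N_\pi(u_i)\ge\pi_i\int\varphi_i\frac{|b_iu_i|^2}{t_i}\ge\pi_i|b_iu_i(c_i)|^2\exp\Big(-\int\varphi_i\log t_i\Big).$$

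Comparison with (8) gives the second claim. ∎

**Theorem 3.** Let Assumptions 1–3 hold, with $\bar b_i=0$ and $a_i=a$ for all $i$, where $|a|<1$. For any $m$, the network is stabilizable if and only if

$$\sum_{i\in S}\ell_i<\mathrm{rk}(S)\qquad\text{for every nonempty }S\subset\{1,\dots,L\}.\tag{14}$$

*Proof. Necessity.* All kernels equal one function $\varphi$. Lemma 3 and Jensen's inequality give $\ell_i<\int\varphi\,t_i$. Sum over $S$.

*Sufficiency.* Theorem 1 involves $u$ only through $Bu$, so we may assume that $B$ has full column rank. By Edmonds' theorem [14], the set of $x\ge0$ with $\sum_{i\in S}x_i\le\mathrm{rk}(S)$ for all $S$ is the convex hull of the indicator vectors of independent sets of rows.

By (14), this set contains $(1+\varepsilon)(\ell_1,\dots,\ell_L)$ for some $\varepsilon>0$. Extend the independent sets to bases and perturb the coefficients slightly. This gives a convex combination $t=\sum_T\alpha_T\mathbf 1_T$ over all bases $T$, with every $\alpha_T>0$ and every $t_i>\ell_i$.

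For $s\in\mathbb R^L$, let $M_s=B^*\mathrm{diag}(e^{s_i})B$. By the Cauchy–Binet formula,

$$\log\det M_s-\langle t,s\rangle=\log\sum_T|\det B_T|^2e^{\langle\mathbf 1_T-t,\,s\rangle}.$$

This function depends only on the projection of $s$ onto the span of the vectors $\mathbf 1_T-t$. It is coercive on that span because $\sum_T\alpha_T(\mathbf 1_T-t)=0$ with positive coefficients. At a minimizer, with $\pi_i=e^{s_i}$, we have $\pi_ib_iM_s^{-1}b_i^*=t_i$.

Choose the constant functions $u_i=M_s^{-1}b_i^*$. Then $\mathcal N_\pi(u_i)=t_i/\pi_i$, and the left side of (8) is $|c_i|^2t_i^2/\pi_i$. So (8) holds. ∎

We can now count subsystems. Let $\mathcal E\subset\mathbb K\setminus\{0\}$ be a nonempty compact set that does not meet the unit circle. Let $\mathcal E^\circ$ be its image under the map $a\mapsto c$ of (4).

For $0<\ell<1$, let $L_m(\mathcal E,\ell)$ be the largest $L$ for which some stabilizable network satisfies Assumptions 1–3 with $m$ remote inputs, all $\bar b_i=0$, all poles in $\mathcal E$ and all loads equal to $\ell$. The poles and the rows $b_i$ may be chosen freely. Every pole admits every such load: take $p_i=1$ and solve (4) for $\sigma_i$.

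Two capacities appear. The *Shannon capacity* $C(\mathcal E)$ is the supremum of $\mathcal I_\pi$ over finitely supported distributions on $\mathcal E^\circ$. It is finite because the kernels are uniformly bounded above and away from zero. Next, let $\beta_n$ be the infimum of $\max_{\mathcal E^\circ}|\mathcal B|$ over Blaschke products $\mathcal B$ of degree $n$. This sequence is submultiplicative and $\beta_1<1$, so

$$\beta(\mathcal E)=\lim_n\beta_n^{1/n}=\inf_n\beta_n^{1/n}\in[0,1).$$

This is the classical *hyperbolic capacity* of $\mathcal E^\circ$ [18].

**Theorem 4.** Consider networks satisfying Assumptions 1–3 with $m$ remote inputs, all $\bar b_i=0$ and all poles in $\mathcal E$.

(i) If $\mathcal E$ lies inside the unit circle, every stabilizable network satisfies $\sum_i\ell_i<me^{C(\mathcal E)}$, and

$$\lim_{\ell\to0}\ell\,L_m(\mathcal E,\ell)=m\,e^{C(\mathcal E)}.$$

(ii) If $\mathcal E$ lies outside the unit circle, then

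$$\lim_{\ell\to0}\frac{L_m(\mathcal E,\ell)}{\log(1/\ell)}=\frac{m}{2\log(1/\beta(\mathcal E))},$$

where the right side is zero if $\beta(\mathcal E)=0$.

*Proof.* See the Appendix. ∎

**Remark 3.** In (i) the instability is caused by the noise, and the remote controller can serve a number of subsystems of order $1/\ell$. In (ii) the drift itself is unstable, and the number is at most logarithmic in $1/\ell$. The uplinks enter both laws only through the loads.

## IV. Discussions

### A. One Subsystem and the Additive Noise Limit

Let $m=1$ and $\bar b_i=0$. For $L=1$, Theorem 2 gives $\ell_1<1$. This is equivalent to $\sigma_1^2+q_1|a_1|^2<1$, by the identity

$$p|a|^2\sigma^2-(r-1)(1-q|a|^2)=(1-|a|^2)(1-\sigma^2-q|a|^2).$$

Now fix any number of distinct poles outside the unit circle with $q_i|a_i|^2<1$. As all $\sigma_i\to0$, the loads tend to zero and (12) eventually holds. This agrees with the separate link thresholds of [4].

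### B. Admissible Uplink Probabilities

With multiplicative noises, those separate thresholds are replaced by a joint region.

**Corollary 1.** Let Assumptions 1–3 hold, apart from the requirement $q_ir_i<1$. Suppose either that $m=1$, with arbitrary $\bar b_i$, or that all $\bar b_i=0$ and the subsystems have a common pole inside the unit circle. Then the set of $(p_1,\dots,p_L)\in(0,1]^L$ for which the network is stabilizable is convex.

*Proof.* By Lemma 1, the set lies in $\prod_i(1-1/r_i,1]$. On this box, $g_i$ is a positive multiple of $|a_i|^2+(1-|a_i|^2)/p_i$. This function is log-convex if $|a_i|<1$, and positive and concave if $|a_i|>1$. In both cases $\log\ell_i$ is convex in $p_i$.

Let $m=1$. If some $\Delta_i|n_i(c_i)|$ vanishes, the set is empty. Otherwise the logarithm of the left side of (10) is concave in $(\log\pi_j)_j$, because log-sum-exp is convex. So (10) defines a convex set of pairs $(\log\pi,p)$, and its projection is convex. In the second case, use (14) and the convexity of $\ell_i$ in $p_i$. ∎

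### C. Subsystems with Further Unstable Modes

The necessity part of Lemma 1 does not use the stabilizability of $y^i$. Hence the necessary conditions in Theorems 1–3 and the upper bounds in Theorem 4 hold whenever each subsystem (2) contains a mode (3) satisfying Assumption 3, whatever its remaining dynamics.

## V. Numerical Examples

### A. Spreading the Poles

Let $m=1$, $\bar b_i=0$ and $0<\alpha<1$. Place $L/n$ subsystems of load $\ell$ at each of $n$ equally spaced poles on $|a|=\alpha$.

Since $\log|1-\bar c\lambda|$ is harmonic, $\int\varphi_c\log\varphi_c=-\log(1-|c|^2)$. For uniform $\pi$, Fourier expansion gives $\mu_\pi(\lambda)=\varphi_{c_1^n}(\lambda^n)$. Hence $e^{\mathcal I_\pi}=(1-\alpha^{2n})/(1-\alpha^2)$. By symmetry, $\int\varphi_i\log t^\pi_i=\mathcal I_\pi-\log L$ for every $i$. Parts (b) and (c) of Theorem 2 then show that the network is stabilizable exactly when

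$$L\ell<1+\alpha^2+\dots+\alpha^{2(n-1)}.\tag{15}$$

The table gives the largest $L$ allowed by (15) for $\alpha=0.9$ and $\sigma_i^2=0.2$.

| $p_i$ | Load $\ell$ | $n=1$ | $n=2$ ($L$ even) | $n=L$ (complex poles) |
|---|---|---|---|---|
| 1 | 0.0617 | 16 | 28 | 85 |
| 0.8 | 0.0647 | 15 | 26 | 81 |
| 0.3 | 0.0891 | 11 | 20 | 59 |
| 0.1 | 0.1673 | 5 | 10 | 31 |

Within each row, all subsystems have the same open-loop growth rate and the same link quality. The gain, at least fivefold, comes from the phases of the poles.

### B. Two Incompatible Subsystems

Take $0<a<1$, poles $a_1=a$ and $a_2=1/a$, and $b_1=b_2=1$, $\bar b_1=\bar b_2=0$, with $r_1>1$. The pair $(A,B)$ is controllable, and both loads can be arbitrarily small. However, $c_1=c_2$, so $\Delta_1=0$. Theorem 2 rules out stabilization even with perfect uplinks.

This can be checked directly. Under any strategy, (3) gives

$$E|z^1_{k+1}-z^2_{k+1}|^2=E|z^1_k-z^2_k|^2+\sum_{i=1}^2\Big[(r_i-1)E|z^i_k|^2+E|\nu^i_k|^2\Big],$$

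so the left side diverges.

## VI. Conclusion

For subsystems that each leave one scalar mode to the remote controller, multiplicative noise makes the remote input a finite resource. When that input enters the modes without noise, we have obtained exact criteria for one input and for a common pole inside the unit circle, together with sharp small-load capacity laws for any number of inputs. For several inputs with prescribed directions and distinct poles, we have the exact test of Theorem 1 and the necessary condition of Lemma 3, but no closed form. Poles on the unit circle and exact criteria for several remote modes per subsystem are not treated.

## Appendix: Proof of Theorem 4

Both lower bounds need only be proved for $m=1$, since $m$ copies of a stabilizable network can each use one coordinate of $u^0$.

*Part (i), upper bound.* Take the functions $t_i$ of Lemma 3, which satisfy $\sum_it_i\le m$. Apply (11) to $t_i/m$ with $\pi_i=\ell_i/\sum_j\ell_j$. This gives

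$$H_\pi<\sum_i\pi_i\log\frac m{\ell_i}=-\sum_i\pi_i\log\pi_i+\log\frac{m}{\sum_j\ell_j}.$$

Thus $\sum_j\ell_j<me^{\mathcal I_\pi}$. Merging indices with equal poles does not change $\mathcal I_\pi$, so $\mathcal I_\pi\le C(\mathcal E)$.

*Part (i), lower bound.* Fix $0<\varepsilon<1$. Choose finitely many points of $\mathcal E^\circ$ for which $C'=\max_\pi\mathcal I_\pi>C(\mathcal E)-\varepsilon$. Let $\pi$ be a maximizer, and discard the points of zero probability.

The derivatives $\partial_j\mathcal I_\pi=\int\varphi_j\log(\varphi_j/\mu_\pi)-1$ are then all equal. Averaging with weights $\pi_j$ gives

$$\int\varphi_j\log(\varphi_j/\mu_\pi)=C'\qquad\text{for every }j.$$

Place $N_j=\lfloor(1-\varepsilon)\pi_je^{C'}/\ell\rfloor$ subsystems at the $j$-th pole. For small $\ell$, every $N_j\ge1$. Give each of these subsystems the share $t^\pi_j/N_j$. The shares sum to one, all $\Delta_i=1$, and

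$$\exp\int\varphi_j\log(t^\pi_j/N_j)=\pi_je^{C'}/N_j>\ell.$$

The network is stabilizable by Theorem 2(c). As $\ell\to0$, we have $\ell\sum_jN_j\to(1-\varepsilon)e^{C'}$. Letting $\varepsilon\to0$ proves (i).

*Part (ii), upper bound.* Write $\beta=\beta(\mathcal E)$ and $R=\max_{c\in\mathcal E^\circ}|c|<1$. Take a stabilizable network with all loads equal to $\ell$, and take $\pi,u_i$ from Theorem 1.

After deleting redundant inputs and changing input coordinates, we may assume $\sum_j\pi_jb_j^*b_j=I$, in dimension at most $m$. Every index lies in $\mathcal U$, so the $u_i$ can be scaled to satisfy

$$\sqrt{\pi_j}\,b_ju_i(c_j)=\delta_{ij}.$$

Then (8) gives $\mathcal N_\pi(u_i)<1/\ell$. Since $\varphi_j\ge(1-R)/(1+R)$, it follows that

$$\|u_i\|^2\le\frac{1+R}{(1-R)\ell}.$$

Let $n=\lceil L/m\rceil-1$, and let $\mathcal B$ be any Blaschke product of degree $n$. Divisibility of $\sum_i\xi_iu_i$ by $\mathcal B$ imposes at most $mn<L$ homogeneous linear conditions on $\xi\in\mathbb C^L$. So some unit vector $\xi$ gives $u=\sum_i\xi_iu_i=\mathcal Bf$ with $f\in H^2$ and

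$$\|f\|^2=\|u\|^2\le\frac{L(1+R)}{(1-R)\ell}.$$

Use $\xi_j=\sqrt{\pi_j}\,b_ju(c_j)$, the bound $\sum_j\pi_j|b_j|^2\le m$, and (1). They give

$$1=\sum_j|\xi_j|^2\le m\max_j|u(c_j)|^2\le\frac{mL}{(1-R)^2\ell}\max_{\mathcal E^\circ}|\mathcal B|^2.$$

Taking the infimum over $\mathcal B$ yields

$$\ell\le\frac{mL\,\beta_n^2}{(1-R)^2}.$$

For each $\beta'\in(\beta,1)$, the right side is at most $K(\beta')^{2L/m}$, with $K$ independent of $L$ and $\ell$. Hence $L\le m\log(K/\ell)/(2\log(1/\beta'))$. Let $\ell\to0$ and then $\beta'\downarrow\beta$.

*Part (ii), lower bound.* We may assume $\beta>0$, so that $\mathcal E^\circ$ is infinite. Choose Fekete points, that is, points $c_1,\dots,c_n\in\mathcal E^\circ$ maximizing $\prod_{i<j}\rho(c_i,c_j)$. The maximum is positive, so each $c_i$ maximizes $c\mapsto\prod_{j\ne i}\rho(c,c_j)$ on $\mathcal E^\circ$. Therefore

$$\Delta_i\ge\beta_{n-1}^2\ge\beta^{2(n-1)}.$$

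By Theorem 2(c) with $t_i=1/n$, the $n$ subsystems with poles $1/c_i$ are stabilizable whenever $n\ell<\beta^{2(n-1)}$. For fixed $0<\varepsilon<1$ and all small $\ell$, this holds with

$$n=\left\lfloor\frac{(1-\varepsilon)\log(1/\ell)}{2\log(1/\beta)}\right\rfloor.$$

Letting $\varepsilon\to0$ proves (ii). ∎
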